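# Optimal rates of viscosity approximation for quasi-nonexpansive mappings under general error bounds, with exact or noisy evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of the general viscosity approximation method for a Lipschitz, strongly monotone variational inequality over the fixed point set of a quasi-nonexpansive mapping $T$ in a Hilbert space, with $I-T$ demiclosed at $0$. The values of $T$ may carry unbiased noise of variance at most $s^2$. Every such problem has a convex modulus $\rho$ on bounded sets, and an integral formula attaches a rate $\mathcal E(n)$ to $\rho$ and $s$. For $s=0$, harmonic steps chosen without knowledge of $\rho$ give squared error $O(\mathcal E(n))$. If $\rho'(0)=0$ or $s>0$, and the modulus is valid along the iterates, then parameters computed from $\rho$ and $s$ give mean square error at most $(1+o(1))\mathcal E(n)$. In a separable infinite-dimensional space we prove a matching lower bound for every $\rho$ with $\rho'(0)=0$ that obeys a necessary growth restriction. Over the mappings with the corresponding error bound, no deterministic or randomized method has a better worst-case rate or leading constant. Applications to Hölder error bounds and split equality fixed point problems are given.

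**MSC:** 47H09; 47J25; 62L20; 90C60

**Keywords:** Viscosity approximation methods; Quasi-nonexpansive mappings; Variational inequalities; Error bounds; Minimax rates

## 1 Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ with $\mathrm{Fix}(T)\ne\emptyset$ is quasi-nonexpansive when $\|Tx-z\|\le\|x-z\|$ for every $x\in H$ and $z\in\mathrm{Fix}(T)$. We say that $I-T$ is demiclosed at $0$ when $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$ force $Tu=u$.

Viscosity approximation goes back to Halpern [1] and Moudafi [2]. Maingé [3] proved strong convergence of
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_\omega x_n, \tag{1.1}$$
where $f$ is a contraction and $T_\omega$ is a relaxation of a quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at $0$. Related schemes involving a strongly monotone operator are due to Yamada and Ogura [4] and to Tian and Jin [5].

In [6], Liu, Chen and Xiao studied
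$$v_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n. \tag{1.2}$$
Here $F$ is $L$-Lipschitz and $\eta$-strongly monotone, and $f$ is a $\theta$-contraction with $\theta<\mu(\eta-\mu L^2/2)$. Their Theorem 3.1 asserts strong convergence to the point $p\in\mathrm{Fix}(T)$ satisfying
$$\langle\mu F(p)-f(p),x-p\rangle\ge0,\qquad\forall x\in\mathrm{Fix}(T), \tag{1.3}$$
provided that $I-T$ is demiclosed at $0$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\beta_n(1-\beta_n)>0$. The last condition is insufficient as printed, but the theorem holds with $\liminf$ (Remark 3.3). Sulaver [7] has recently treated viscosity schemes whose relaxation parameters vanish.

These convergence theorems give no speed. For Halpern's iteration with a nonexpansive or Lipschitz mapping, sharp bounds on the residual $\|x_n-Tx_n\|$ are known [8–10]. For nonexpansive mappings there are also rates of metastability [11, 12] and stochastic versions [13, 14]. Error bounds yield rates for Fejér monotone methods, which find an unspecified fixed point [15–17]. In particular, Liu and Lourenço [17] express such rates by inverting an integral, as we do below. The closest work known to us is that of Barros, Guigues, Behling and Santos [18]. They obtain explicit rates for Halpern's iteration with projection-type quasi-nonexpansive operators under Hölder error bounds, and we do not claim the order of our upper bound as new in that case.

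In this paper we attach a rate to every problem covered by [6, Theorem 3.1], allow noise of variance $s^2$ in the values of $T$, and compare (1.2) with all other methods. Put $\sigma=\mu\eta-\theta$, and let $\|\mu F(p)-f(p)\|\le\sigma R$. Demiclosedness alone provides a convex modulus $\rho$ on each bounded set (Lemma 2.2). Define $\mathcal E(n)$ by
$$\int_{\mathcal E(n)}^{2R^2}\frac{4(\rho(t)^2+s^2)}{\rho(t)^4}\,dt=n. \tag{1.4}$$
Assuming $\sigma>0$, we prove the following.

- For $s=0$, the choice $\alpha_n=1/(\sigma(n+1))$, $\beta_n=1/2$ gives $\|x_n-p\|^2=O(\mathcal E(n))$ for all moduli on the ball of radius $2R$ about $p$ simultaneously. If $\rho'(0)=0$, the asymptotic constant is at most $19/12$ (Theorem 3.4).
- If $\rho'(0)=0$ or $s>0$, explicit parameters give $\mathbb E\|x_n-p\|^2\le(1+o(1))\mathcal E(n)$. For $s>0$, the modulus must hold on $H$ or on a set onto which the iterates are projected (Theorem 3.5).
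- Let $H$ be separable and infinite-dimensional, $\rho'(0)=0$ and $\rho(t)\le2t/R$. For any randomized method and any $\varepsilon>0$, there is a single problem with modulus $\rho$ on which the mean square error is at least $(1-\varepsilon)\mathcal E(n)$ for all large $n$ (Theorem 4.1).

Thus, in the last setting, the viscosity method is asymptotically minimax, including the constant. When $0<\rho'(0)<2/R$ we determine the order only. The mappings in the lower bound need not be continuous, so we make no optimality claim for nonexpansive mappings, nor in a fixed finite dimension.

## 2 Preliminaries

Throughout, $T:H\to H$ is quasi-nonexpansive, $I-T$ is demiclosed at $0$, and $C=\mathrm{Fix}(T)$. The mapping $F:H\to H$ is $L$-Lipschitz and $\eta$-strongly monotone, $f:H\to H$ is $\theta$-Lipschitz, and $\mu>0$. We put $A=\mu F-f$ and assume
$$\sigma:=\mu\eta-\theta>0.$$
This is weaker than the restriction on $\mu$ and $\theta$ in [6].

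The following facts are standard [22]. The set $C$ is closed and convex. Since $A$ is Lipschitz and $\sigma$-strongly monotone, (1.3) has a unique solution $p$. If $K$ is nonempty, closed and convex, $P_K$ is the metric projection and $0\le t\le2$, then $I+t(P_K-I)$ does not increase the distance to any point of $K$. Finally, for $\beta\in[0,1]$,
$$\|\beta x+(1-\beta)Tx-p\|^2\le\|x-p\|^2-\beta(1-\beta)\|x-Tx\|^2. \tag{2.1}$$

Fix $R>0$ with $\|Ap\|\le\sigma R$, write $t_+=\max\{t,0\}$, and set
$$B=\{x:\|x-p\|\le2R\},\qquad h(x)=\sigma^{-1}\langle Ap,p-x\rangle_+.$$
By (1.3),
$$h(x)\le R\,d(x,C)\le R\|x-p\|. \tag{2.2}$$
In particular $h\le2R^2$ on $B$.

A *gauge* is a convex function $\rho:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A gauge is continuous and increasing, and $\rho(t)/t$ is nondecreasing. Its right derivative $\rho'$ is right-continuous and satisfies $t\rho'(t)\ge\rho(t)$.

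**Definition 2.1** A gauge $\rho$ is a *modulus on* $D\subset H$ if $\|x-Tx\|\ge\rho(h(x))$ for all $x\in D$.

By (2.2), a sufficient condition is the *error bound*
$$\|x-Tx\|\ge\rho\bigl(R\,d(x,C)\bigr),\qquad x\in D. \tag{2.3}$$
A modulus exists whether or not an error bound holds.

**Lemma 2.2** *There is a modulus on every bounded set $D$.*

*Proof* For $t>0$ put
$$\rho_0(t)=\inf\bigl(\{1\}\cup\{\|x-Tx\|:x\in D,\ h(x)\ge t\}\bigr).$$
This function is nondecreasing. Suppose $\rho_0(t)=0$. Then there are $u_k\in D$ with $h(u_k)\ge t$, $u_k-Tu_k\to0$ and $u_k\rightharpoonup u$. Hence $u\in C$ and $h(u)\ge t$, contrary to (2.2). So $\rho_0>0$. Choose $b>\sup_Dh$. Then $\rho(t)=b^{-1}\int_0^t\rho_0$ is a gauge, and $\rho\le\rho_0$ on $(0,b]$. □

For a gauge $\rho$ and $s\ge0$, put $\psi(0)=0$ and
$$\psi(t)=\frac{\rho(t)^4}{4(\rho(t)^2+s^2)}\quad(t>0),\qquad N(t)=\int_t^{2R^2}\frac{dv}{\psi(v)}\quad(0<t\le2R^2).$$
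The quotient $\psi(t)/t^2$ is nondecreasing, so $N(0+)=\infty$. The *rate function* is the inverse $\mathcal E=N^{-1}:[0,\infty)\to(0,2R^2]$, in agreement with (1.4).

**Lemma 2.3** *The function $\mathcal E$ is convex and decreases to $0$. Moreover, for $u\ge0$:*

(i) $\mathcal E(u+1)\ge\mathcal E(u)-\psi(\mathcal E(u))$;

(ii) $u\psi(\mathcal E(u))\le\mathcal E(u)$, *and $u\mathcal E(u)$ is nondecreasing in $u$;*

(iii) $u\psi(t)\ge t^2/\mathcal E(u)-t$ *for $0\le t\le2R^2$;*

(iv) *if $\rho'(0)=0$, then $u\mathcal E(u)\to\infty$ as $u\to\infty$.*

*Proof* The equation $\mathcal E'=-\psi(\mathcal E)$ and the monotonicity of $\psi$ give the first assertion and (i). Write $e=\mathcal E(u)$. Then
$$u=N(e)\le\frac{e^2}{\psi(e)}\int_e^\infty\frac{dv}{v^2}=\frac e{\psi(e)},$$
and $(u\mathcal E)'=\mathcal E-u\psi(\mathcal E)\ge0$. This is (ii). Assertion (iii) is trivial for $t\le e$. For $t>e$ it follows from
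$$u\ge\int_e^t\frac{dv}{\psi(v)}\ge\frac{t^2}{\psi(t)}\Bigl(\frac1e-\frac1t\Bigr).$$
If $\rho'(0)=0$, then $\psi(t)=o(t^2)$, so $tN(t)\to\infty$ as $t\downarrow0$. This is (iv). □

**Lemma 2.4** ([23]) *Let $y_n\ge0$ and $y_{n+1}\le(1-a_n)y_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $b_n\to0$. Then $y_n\to0$.*

## 3 Rates of general viscosity approximation methods

Let $D$ be a closed convex set containing $p$, and let $x_0\in D$, $\alpha_n>0$ and $\beta_n\in(0,1)$. We consider
$$\begin{aligned}v_n&=\beta_nx_n+(1-\beta_n)(Tx_n+\xi_n),\\ x_{n+1}&=P_D\bigl(\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n\bigr).\end{aligned} \tag{3.1}$$
The noise satisfies $\mathbb E_n\xi_n=0$ and $\mathbb E_n\|\xi_n\|^2\le s^2$, where $\mathbb E_n$ is the expectation given $\xi_0,\dots,\xi_{n-1}$. If $s>0$, we assume that $H$ is separable and $T$ is Borel measurable. For $s=0$ and $D=H$, (3.1) is exactly (1.2). We abbreviate
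$$\lambda_n=1-\beta_n,\qquad\gamma_n=\beta_n\lambda_n,\qquad r_n=\|x_n-Tx_n\|,\qquad\Gamma_n=\|x_n-p\|^2.$$

By *the data* we mean $\mu,L,\eta,\theta,R,s,\rho$ and an upper bound for $\|x_0-p\|$. We have
$$\|x_{n+1}-p\|\le(1+\alpha_n\mu L)(\|x_n-p\|+\|\xi_n\|)+\alpha_n\theta\|x_n-p\|+\alpha_n\sigma R.$$
Hence each $\mathbb E\Gamma_n$ has a finite bound depending only on $n$, the data and the parameter sequences.

**Lemma 3.1** *There is $M\ge1$, depending only on $\mu,L,\eta,\theta,R$, such that $M\alpha_n\le\varepsilon\le1/2$ implies*
$$\mathbb E_n\Gamma_{n+1}\le(1-2\sigma\alpha_n+M\alpha_n^2)\Gamma_n+2\sigma\alpha_nh(x_n)-(1-\varepsilon)\gamma_nr_n^2+\lambda_n^2s^2+\frac{M\alpha_n^2}{\varepsilon\beta_n}. \tag{3.2}$$

*Proof* Put $g=\mu F(v_n)-f(x_n)$ and $V=\|v_n-p\|^2$. Splitting $g=\mu(Fv_n-Fp)-(fx_n-fp)+Ap$, we get
$$\langle g,v_n-p\rangle\ge\mu\eta V-\tfrac\theta2(\Gamma_n+V)-\langle Ap,p-v_n\rangle,\qquad\|g\|^2\le3(\mu^2L^2V+\theta^2\Gamma_n+\sigma^2R^2).$$
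Since $\Gamma_{n+1}\le\|v_n-p-\alpha_ng\|^2$, it follows that
$$\Gamma_{n+1}\le\chi V+(\alpha_n\theta+3\alpha_n^2\theta^2)\Gamma_n+2\alpha_n\langle Ap,p-v_n\rangle+3\sigma^2R^2\alpha_n^2,$$
where $\chi=1-\alpha_n(2\mu\eta-\theta)+3\alpha_n^2\mu^2L^2$. If $M$ is large enough, then $1-\varepsilon/2\le\chi\le1$. By (2.1) and the assumptions on the noise,
$$\mathbb E_nV\le\Gamma_n-\gamma_nr_n^2+\lambda_n^2s^2,\qquad\mathbb E_n\langle Ap,p-v_n\rangle\le\sigma h(x_n)+\sigma R\lambda_nr_n.$$
Finally,
$$2\sigma R\alpha_n\lambda_nr_n\le\frac\varepsilon2\gamma_nr_n^2+\frac{2\sigma^2R^2\alpha_n^2}{\varepsilon\beta_n}.$$
Combining these estimates and enlarging $M$ gives (3.2). □

**Theorem 3.2** *Suppose that*

(i) $\sum\alpha_n=\infty$;

(ii) $\alpha_n/\gamma_n\to0$;

(iii) $s^2\lambda_n^2/\alpha_n\to0$.

*Then $\mathbb E\|x_n-p\|^2\to0$. If $\rho$ is a modulus on $B$, then $\mathbb E\|x_n-p\|^2$ is bounded by a null sequence depending only on the data and the parameter sequences.*

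*Proof* Let $\rho$ be a modulus on $B$, which exists by Lemma 2.2. The function
$$\Phi(u)=\max_{0\le t\le2R^2}\Bigl(t-\frac{\rho(t)^2}{4\sigma u}\Bigr)$$
is nonnegative and tends to $0$ as $u\downarrow0$. If $x_n\in B$, then
$$2\sigma\alpha_nh(x_n)-\tfrac12\gamma_nr_n^2\le2\sigma\alpha_n\Phi(\alpha_n/\gamma_n).$$
If $x_n\notin B$, then $h(x_n)\le\Gamma_n/2$ by (2.2). Condition (ii) gives $\alpha_n\to0$. Once $M\alpha_n\le\frac12\min\{1,\sigma\}$, inequality (3.2) with $\varepsilon=1/2$ therefore yields
$$\mathbb E\Gamma_{n+1}\le\Bigl(1-\frac{\sigma\alpha_n}2\Bigr)\mathbb E\Gamma_n+\alpha_n\Bigl[2\sigma\Phi\Bigl(\frac{\alpha_n}{\gamma_n}\Bigr)+\frac{2M\alpha_n}{\beta_n}+\frac{s^2\lambda_n^2}{\alpha_n}\Bigr].$$
The bracket tends to $0$. Apply Lemma 2.4 to the majorant that satisfies this recursion with equality. □

**Remark 3.3** For $s=0$ and $D=H$, Theorem 3.2 contains [6, Theorem 3.1] with $\liminf\gamma_n>0$. The condition $\limsup\gamma_n>0$ is not enough. Take $H=\mathbb R$, $T=0$, $f\equiv1$, $F=I$, $\mu=1$, $x_0=0$ and $\alpha_n=1/(n+2)$. Let $\beta_n=1/2$ when $n$ is a power of $2$, and $\beta_n=1-\alpha_n$ otherwise. At indices of the second kind, $x_{n+1}-x_n\ge\alpha_n(1-2x_n)$. If $x_n$ tended to $p=0$, it would increase by at least $\frac12\log2-o(1)$ between consecutive powers of $2$, a contradiction.

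The parameters in our first rate do not depend on the modulus.

**Theorem 3.4** *Let $s=0$, $\beta_n=1/2$ and $\alpha_n=1/(\sigma(n+1))$. Let $\rho$ be any modulus on $B$. For each $\varepsilon\in(0,1/2]$ there is $M_\varepsilon$, depending only on $\varepsilon$ and the data, such that*
$$\|x_n-p\|^2\le\frac{19}{12(1-\varepsilon)}\,\mathcal E(n)+\frac{M_\varepsilon}n,\qquad n\ge1. \tag{3.3}$$
*In particular $\|x_n-p\|^2=O(\mathcal E(n))$. If $\rho'(0)=0$, then $\limsup\|x_n-p\|^2/\mathcal E(n)\le19/12$.*

*Proof* By Theorem 3.2 there is $m_0\ge1$, depending only on $\varepsilon$ and the data, such that $x_m\in B$ and $M\alpha_m\le\varepsilon$ for $m\ge m_0$. For these $m$ put $h_m=h(x_m)\in[0,2R^2]$. Then $\gamma_mr_m^2\ge\psi(h_m)$. Multiplying (3.2) by $m(m+1)$ gives
$$m(m+1)\Gamma_{m+1}\le(m-1)m\Gamma_m+2mh_m-(1-\varepsilon)m^2\psi(h_m)+M',$$
with $M'$ depending only on $\varepsilon$ and the data. Fix $n>m_0$. By Lemma 2.3(iii) with $u=n$,
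$$2mh_m-(1-\varepsilon)m^2\psi(h_m)\le\Bigl(2+\frac mn\Bigr)mh_m-\frac{(1-\varepsilon)(mh_m)^2}{n\mathcal E(n)}\le\frac{n\mathcal E(n)}{4(1-\varepsilon)}\Bigl(2+\frac mn\Bigr)^2.$$
Sum over $m_0\le m<n$ and use $\sum_{m=0}^{n-1}(2+m/n)^2\le19n/3$. The result is
$$n(n-1)\Gamma_n\le4R^2m_0^2+M'n+\frac{19n^2\mathcal E(n)}{12(1-\varepsilon)}.$$
Since $\mathcal E\le2R^2$, this proves (3.3), after $M_\varepsilon$ is enlarged to cover $n\le m_0$. The remaining assertions follow from Lemma 2.3(ii) and (iv). □

When the modulus is known, the constant can be lowered to $1$, and noise can be admitted.

**Theorem 3.5** *Let $\rho$ be a modulus on $B$ if $s=0$, and on $D$ if $s>0$. Assume that $\rho'(0)=0$ or $s>0$. Put $t_n=\mathcal E(n)$ and choose*
$$1-\beta_n=\frac{\rho(t_n)^2}{2(\rho(t_n)^2+s^2)},\qquad\alpha_n=\frac{\beta_n(1-\beta_n)\rho(t_n)\rho'(t_n)}\sigma. \tag{3.4}$$
*Then*
$$\mathbb E\|x_n-p\|^2\le(1+o(1))\,\mathcal E(n),$$
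*where the term $o(1)$ depends only on the data.*

By Lemma 2.2, the required modulus always exists when $s=0$ or $D$ is bounded.

*Proof* Write $\rho_n=\rho(t_n)$, $\rho_n'=\rho'(t_n)$, $\psi_n=\psi(t_n)$ and $a_n=2\sigma\alpha_n=2\gamma_n\rho_n\rho_n'$. Fix $\varepsilon\in(0,1/2]$. All thresholds and implied constants below depend only on $\varepsilon$ and the data.

*Step 1. Properties of the parameters.* From (3.4),
$$\gamma_n\rho_n^2-\lambda_n^2s^2=\tfrac12\lambda_n\rho_n^2=\psi_n,\qquad\psi_n\le\gamma_n\rho_n^2\le2\psi_n. \tag{3.5}$$
Consequently $\alpha_n\to0$, and
$$a_nt_n\ge2\psi_n,\qquad\frac{\alpha_n^2}{\psi_n}\le\frac{2\gamma_n(\rho_n')^2}{\sigma^2}\to0. \tag{3.6}$$
The last limit holds because $\rho_n'\to0$ if $\rho'(0)=0$, while $\gamma_n\to0$ if $s>0$.

Lemma 2.3(i) gives $a_n\ge2(1-t_{n+1}/t_n)$. Since $t_n\to0$, we have $\sum\alpha_n=\infty$. If $s=0$, then $\beta_n=1/2$, and Theorem 3.2 shows that $x_n\in B$ for large $n$. If $s>0$, then $x_n\in D$. In both cases $r_n\ge\rho(h(x_n))$ for large $n$.

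*Step 2. A scalar recursion.* By convexity, $r_n\ge\rho_n+\rho_n'(h(x_n)-t_n)$. Multiplying by $2\gamma_n\rho_n$ and then maximizing over $r_n$, we obtain
$$\begin{aligned}a_nh(x_n)-(1-\varepsilon)\gamma_nr_n^2&\le a_nt_n+2\gamma_n\rho_n(r_n-\rho_n)-(1-\varepsilon)\gamma_nr_n^2\\&\le a_nt_n-\gamma_n\rho_n^2+\frac\varepsilon{1-\varepsilon}\gamma_n\rho_n^2.\end{aligned}$$
Insert this into (3.2) and use (3.5) and $\beta_n\ge1/2$. For large $n$,
$$\mathbb E\Gamma_{n+1}\le(1-a_n+M\alpha_n^2)\mathbb E\Gamma_n+a_nt_n-(1-4\varepsilon)\psi_n+\frac{2M\alpha_n^2}\varepsilon. \tag{3.7}$$

*Step 3. Comparison with $t_n$.* Put $\Delta_n=\mathbb E\Gamma_n-(1+6\varepsilon)t_n$. From (3.7) and $t_{n+1}\ge t_n-\psi_n$,
$$\Delta_{n+1}\le(1-a_n+M\alpha_n^2)\Delta_n-6\varepsilon a_nt_n+10\varepsilon\psi_n+O(\alpha_n^2).$$
By (3.6), the last three terms add up to at most $-2\varepsilon\psi_n+o(\psi_n)$, which is eventually negative. Moreover, $\psi_n/t_n\le1/n$ by Lemma 2.3(ii). For large $n$, Bernoulli's inequality gives
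$$0\le1-a_n+M\alpha_n^2\le1-\frac34a_n\le1-\frac{3\psi_n}{2t_n}\le\Bigl(\frac{t_{n+1}}{t_n}\Bigr)^{3/2}.$$
Hence $(\Delta_n)_+=O(t_n^{3/2})$, and $\mathbb E\Gamma_n\le(1+7\varepsilon)t_n$ for large $n$. Since $\varepsilon$ is arbitrary, the proof is complete. □

## 4 Optimality among all methods

In this section $H$ is separable and infinite-dimensional, $f=0$, $F=I$ and $\mu=\sigma=1$. Thus $p$ is the fixed point of least norm.

Let $\mathcal T(\rho,R)$ be the class of Borel quasi-nonexpansive mappings that satisfy $\|p\|\le R$ and the error bound (2.3) on all of $H$. For such mappings $I-T$ is demiclosed at $0$, and $\rho$ is a modulus on $H$. We assume
$$\rho(t)\le2t/R\qquad\text{for all }t\ge0. \tag{4.1}$$
Since $\|x-Tx\|\le2d(x,C)$, this is necessary for the class to contain a mapping other than $I$. By convexity, (4.1) makes $\rho$ Lipschitz with constant $2/R$.

An *oracle of level $s$* for $T$ is a Borel map $O:H\times(0,1)\to H$ such that, for $U$ uniform on $(0,1)$ and every $x\in H$,
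$$\mathbb E\,O(x,U)=Tx,\qquad\mathbb E\|O(x,U)-Tx\|^2\le s^2.$$
A *method* produces, at each step $m\ge0$, an estimate $X_m$ and a query $Y_m$. These are arbitrary measurable functions of a random seed and the previous $m$ answers. The method then receives $O(Y_m,U_m)$, where the $U_m$ are uniform and independent of each other and of the seed. It may know $\rho$, $R$ and $s$.

The proof below uses the resisting-oracle idea and the shifted maxima of Nemirovsky and Yudin [19]. It reveals one coordinate at a time, as in the zero-chains of Carmon et al. [20], and hides new coordinates by Bernoulli noise, as in Arjevani et al. [21]. The additional ingredient is a convex set, built from running maxima, for which a prescribed error bound holds with almost no loss when $\rho'(0)=0$.

**Theorem 4.1** *Let $\rho$ be a gauge satisfying (4.1) and $\kappa_0:=1-R\rho'(0)/2>0$. Let $s\ge0$ and $\varepsilon\in(0,1)$. There is $n_0=n_0(\rho,R,s,\varepsilon)$ with the following property. For every method there exist $T\in\mathcal T(\rho,R)$ and an oracle of level $s$ for $T$ such that*
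$$\mathbb E\|X_n-p\|^2\ge(1-\varepsilon)\kappa_0^2\,\mathcal E(n+n_0)\qquad\text{for all }n\ge0.$$

*Proof* *Step 1. The constants.* Choose $\kappa,\zeta\in(0,1)$ with
$$(1+\zeta)\kappa<\kappa_0,\qquad(1-\zeta)^3\kappa^2\ge(1-\varepsilon)\kappa_0^2.$$
Given $z_0\in(0,R^2)$, put $c_0=(R^2-\kappa z_0)^{1/2}$, and define $z_j,c_j>0$ for $j\ge1$ by
$$\kappa z_{j-1}=\kappa z_j+\tfrac14\rho(z_j)^2,\qquad c_j=\tfrac12\rho(z_j).$$
Then $z_j\downarrow0$, $\sum_{i>k}c_i^2=\kappa z_k$ for $k\ge0$, and $\sum_{i\ge0}c_i^2=R^2$. We take $z_0$ so small that
$$Rc_j+\frac{R(1+\zeta)\kappa z_{j-1}}{c_0}\le z_j\qquad(j\ge1). \tag{4.2}$$
This is possible because the left side divided by $z_j$ is at most
$$\frac{R\rho(z_0)}{2z_0}+\frac{R(1+\zeta)}{c_0}\Bigl(\kappa+\frac{\rho(z_0)^2}{4z_0}\Bigr),$$
which tends to $1-\kappa_0+(1+\zeta)\kappa<1$ as $z_0\downarrow0$. Finally set
$$n_0=N(z_0),\qquad\delta_j=\zeta2^{-j-3}c_j,\qquad q_j=\frac{4c_j^2}{4c_j^2+s^2}.$$
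Note that $q_jc_j^2=\psi(z_j)$.

*Step 2. The fixed point set.* Let $w_0,w_1,\dots$ be an orthonormal sequence, to be chosen in Step 5, and write $x^i=\langle x,w_i\rangle$. Put $b_0=0$ and
$$b_j(x)=(1+\zeta2^{-j})\Bigl(1-\frac{x^j}{c_j}\Bigr)_+\qquad(j\ge1).$$
For $0\le k\le\infty$ define
$$\phi_k(x)=\sum_{i\ge1}c_i^2\max_{0\le j\le\min\{i,k\}}b_j(x),\qquad C_k=\{x:c_0(x^0-c_0)\ge\phi_k(x)\}.$$
For finite $k$, the set $C_k$ is closed and convex, and its definition involves only $w_0,\dots,w_k$. Hence $P_k:=P_{C_k}$ changes only the coordinates $0,\dots,k$. By monotone convergence, the sets $C_k$ decrease to $C:=C_\infty$.

The point $p=\sum_{i\ge0}c_iw_i$ lies in $C$ and has norm $R$. For $x\in C$,
$$c_0(x^0-c_0)\ge\sum_{i\ge1}c_i^2b_i(x)\ge\sum_{i\ge1}c_i(c_i-x^i).$$
This says that $\langle p,x-p\rangle\ge0$, so $p=P_C0$.

If $y\in C_k$ with $k$ finite, moving $y$ in the direction $w_0$ shows that
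$$d(y,C)\le\frac{\phi_\infty(y)-\phi_k(y)}{c_0}\le\frac{\kappa z_k}{c_0}\Bigl(\sup_{i>k}b_i(y)-b_k(y)\Bigr)_+. \tag{4.3}$$

*Step 3. The mapping.* For $j\ge1$ and $x\in H$, put $a=d(x,C_{j-1})$ and $a'=d(x,C_j)$. Define
$$T_jx=\begin{cases}2P_{j-1}x-x,&a>c_j,\\ x+2\min\{1,c_j/a'\}(P_jx-x),&a\le c_j,\end{cases}$$
with $T_jx=x$ when $a'=0$. Let $j(x)$ be the least $j\ge1$ such that $|x^i|\le\delta_i$ for all $i\ge j$, and let $j(x)=\infty$ if there is none. Set $T_\infty=2P_C-I$ and $Tx=T_{j(x)}x$.

The mapping $T$ is Borel. At each point it is a relaxed projection onto a set containing $C$. It therefore fixes $C$ and does not increase the distance to any point of $C$. We claim that (2.3) holds on $H$. This will give $\mathrm{Fix}(T)=C$ and $T\in\mathcal T(\rho,R)$.

If $j(x)=\infty$, the claim follows from (4.1). Let $j=j(x)<\infty$. For $i\ge j$ we have
$$1+\tfrac34\zeta2^{-i}\le b_i(x)\le1+\tfrac54\zeta2^{-i},$$
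so that $1+\zeta\ge b_j(x)\ge b_{j+1}(x)\ge\cdots$. Applying (4.3) to $y=P_{j-1}x$ and using (4.2), we get
$$R\,d(x,C)\le Ra+\frac{R(1+\zeta)\kappa z_{j-1}}{c_0}\le z_j+R(a-c_j). \tag{4.4}$$
For $y=P_jx$ we have
$$\sup_{i>j}b_i(y)-b_j(y)\le b_j(x)-b_j(y)\le(1+\zeta)a'/c_j.$$
Hence (4.3) and (4.2) also give
$$R\,d(x,C)\le\frac{a'}{c_j}\Bigl(Rc_j+\frac{R(1+\zeta)\kappa z_j}{c_0}\Bigr)\le\frac{a'}{c_j}z_j. \tag{4.5}$$
If $a>c_j$, then (4.4) and the Lipschitz bound for $\rho$ yield
$$\rho(R\,d(x,C))\le2c_j+2(a-c_j)=\|x-Tx\|.$$
If $a\le c_j$, then (4.4) and (4.5) yield $R\,d(x,C)\le z_j\min\{1,a'/c_j\}$. By convexity,
$$\rho(R\,d(x,C))\le2\min\{c_j,a'\}=\|x-Tx\|.$$
The claim is proved.

*Step 4. The oracle.* For finite $j$ put
$$O_j(x,U)=\begin{cases}T_jx,&d(x,C_{j-1})>c_j,\\ x+q_j^{-1}\mathbf 1_{\{U\le q_j\}}(T_jx-x),&d(x,C_{j-1})\le c_j.\end{cases}$$
Put $O_\infty(x,U)=T_\infty x$ and $O(x,U)=O_{j(x)}(x,U)$. The mean of $O(x,U)$ is $Tx$. Its variance is zero except in the second case, where it is at most $4c_j^2(q_j^{-1}-1)=s^2$. Thus $O$ is an oracle of level $s$.

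The formula for $O_j(x,U)$ involves only $w_0,\dots,w_j$. When $U>q_j$, it involves only $w_0,\dots,w_{j-1}$.

*Step 5. Choice of the vectors.* Define a counter, independent of the method and of the vectors, by
$$K_0=0,\qquad K_{m+1}=K_m+\mathbf 1_{\{U_m\le q_{K_m+1}\}}.$$
Since every $q_j$ is positive, $K_m\to\infty$ almost surely.

Consider an auxiliary run of the method, with estimates $\hat X_m$ and queries $\hat Y_m$, in which the answer at step $m$ is $O_{J_m}(\hat Y_m,U_m)$. Here $J_m$ is the least $j\in\{1,\dots,K_m+1\}$ such that $|\langle\hat Y_m,w_i\rangle|\le\delta_i$ for $j\le i\le K_m$. By Step 4, this answer is computed from $\hat Y_m$ using only $w_0,\dots,w_{K_{m+1}}$. By induction, on the event $\{K_m\le k\}$ the vectors $\hat X_m$ and $\hat Y_m$ do not depend on $w_{k+1},w_{k+2},\dots$.

We select the $w_k$ as a subsequence of a fixed orthonormal sequence $(u_l)$, starting with $w_0=u_0$. Once $w_0,\dots,w_k$ are chosen, the random set
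$$Q_k=\{\hat X_m,\hat Y_m:\ K_m\le k\}$$
is determined and is almost surely finite. Since $u_l\rightharpoonup0$, we have $\max_{y\in Q_k}|\langle y,u_l\rangle|\to0$ almost surely, and hence in probability. We can therefore take $w_{k+1}=u_l$, with $l$ larger than all earlier indices, so that
$$\mathbb P\Bigl(\max_{y\in Q_k}|\langle y,w_{k+1}\rangle|>\delta_{k+1}\Bigr)\le\zeta2^{-k-1}.$$
This fixes $T$ and $O$. On an event $\mathcal G$ of probability at least $1-\zeta$,
$$|\langle\hat X_m,w_i\rangle|\le\delta_i,\qquad|\langle\hat Y_m,w_i\rangle|\le\delta_i\qquad(m\ge0,\ i>K_m).$$
On $\mathcal G$ we have $J_m=j(\hat Y_m)$ for every $m$, so the auxiliary run coincides with the true run. Consequently, on $\mathcal G$,
$$\|X_n-p\|^2\ge\sum_{i>K_n}(c_i-\delta_i)^2\ge(1-\zeta)\kappa z_{K_n}\qquad(n\ge0). \tag{4.6}$$

*Step 6. The speed of the counter.* For $j\ge1$,
$$q_j\bigl(N(z_j)-N(z_{j-1})\bigr)\le\frac{q_j(z_{j-1}-z_j)}{\psi(z_j)}=\frac{q_jc_j^2}{\kappa\psi(z_j)}=\frac1\kappa.$$
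Hence $\mathbb E\,N(z_{K_n})\le n_0+n/\kappa$. Since $N\ge0$,
$$\mathbb E\bigl[N(z_{K_n})\mid\mathcal G\bigr]\le\frac{n+n_0}{(1-\zeta)\kappa}.$$
Jensen's inequality for $\mathcal E$ and Lemma 2.3(ii) now give
$$\mathbb E[z_{K_n}\mid\mathcal G]\ge\mathcal E\Bigl(\frac{n+n_0}{(1-\zeta)\kappa}\Bigr)\ge(1-\zeta)\kappa\,\mathcal E(n+n_0).$$
Together with (4.6), this yields $\mathbb E\|X_n-p\|^2\ge(1-\zeta)^3\kappa^2\mathcal E(n+n_0)$, as required. □

**Corollary 4.2** *Let $s\ge0$, let $\rho$ be a gauge satisfying (4.1), and put*
$$\mathcal M_n=\inf_{\text{methods}}\ \sup_{T,O}\ \mathbb E\|X_n-p\|^2,$$
*where $T\in\mathcal T(\rho,R)$ and $O$ is an oracle of level $s$ for $T$.*

(i) *If $\rho'(0)=0$, then $\mathcal M_n/\mathcal E(n)\to1$. The viscosity method (3.1) with $D=H$, $x_0=0$ and parameters (3.4) attains this value asymptotically.*

(ii) *If $0<\rho'(0)<2/R$, then $\mathcal M_n/\mathcal E(n)$ stays between two positive constants for large $n$.*

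*Proof* By Lemma 2.3(ii), $\mathcal E(n+n_0)\ge n\mathcal E(n)/(n+n_0)$. Since $n_0$ does not depend on the method, Theorem 4.1 gives $\liminf\mathcal M_n/\mathcal E(n)\ge\kappa_0^2$.

The iterate $x_n$ uses $n$ answers, and the bounds of Sect. 3 are uniform over the class because $\|x_0-p\|\le R$. The upper bounds follow from Theorem 3.5, except when $s=0$ and $\rho'(0)>0$, where Theorem 3.4 applies. □

In case (i) with $s=0$, Theorem 3.4 shows that harmonic steps are asymptotically within a factor $\sqrt{19/12}<1.26$ of the minimax error in norm, although they do not use $\rho$.

## 5 Applications

### 5.1 Hölder error bounds

The error bound $d(x,C)\le K\|x-Tx\|^\nu$, with $0<\nu\le1$, is (2.3) for $\rho(t)=(t/(RK))^{1/\nu}$. Only the behavior of $\rho$ near $0$ affects the asymptotics of $\mathcal E$.

**Theorem 5.1** *Let $\rho$ be a gauge with $\rho(t)=(t/(RK))^{1/\nu}$ for small $t$, where $0<\nu<1$. Suppose that $\rho$ is a modulus on $B$ if $s=0$, and on $D$ if $s>0$. With the parameters (3.4),*
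$$\mathbb E\|x_n-p\|^2\le(1+o(1))\begin{cases}\Bigl(\dfrac{4\nu(RK)^{2/\nu}}{(2-\nu)n}\Bigr)^{\nu/(2-\nu)},&s=0,\\[3mm]\Bigl(\dfrac{4\nu s^2(RK)^{4/\nu}}{(4-\nu)n}\Bigr)^{\nu/(4-\nu)},&s>0.\end{cases}$$
*In the setting of Sect. 4, including (4.1), no method has a better worst-case exponent or leading constant over $\mathcal T(\rho,R)$.*

*Proof* If $\psi(t)\sim ct^k$ as $t\downarrow0$, with $k>1$, then $\mathcal E(n)\sim(c(k-1)n)^{-1/(k-1)}$. For $s=0$ we have $k=2/\nu$ and $c=(RK)^{-2/\nu}/4$. For $s>0$ we have $k=4/\nu$ and $c=(RK)^{-4/\nu}/(4s^2)$. Apply Theorem 3.5 and Corollary 4.2(i). □

For $\nu=1$ and $K>1/2$, Corollary 4.2(ii) gives the minimax orders $n^{-1}$ without noise and $n^{-1/3}$ with noise. Gauges flatter than every power are covered too. For example, if $\rho(t)=\exp(-1/t)$ near $0$, then $\mathcal E(n)\sim2/\log n$ for $s=0$ and $\mathcal E(n)\sim4/\log n$ for $s>0$.

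### 5.2 Split equality fixed point problems

Let $H_1,H_2,H_3$ be real Hilbert spaces and $H=H_1\times H_2$. For $i=1,2$, let $A_i:H_i\to H_3$ be bounded and linear, and let $S_i:H_i\to H_i$ be quasi-nonexpansive with $I-S_i$ demiclosed at $0$. Put
$$S(y_1,y_2)=(S_1y_1,S_2y_2),\qquad G(y_1,y_2)=A_1y_1-A_2y_2.$$
Assume that $G\ne0$ and that the solution set $\Omega=\mathrm{Fix}(S)\cap\ker G$ is nonempty. Define
$$T=\frac{I+S}2-\frac{G^*G}{\|G\|^2},\qquad\Pi(x)=\Bigl(\frac{\|x-Sx\|^2}4+\frac{\|Gx\|^2}{\|G\|^2}\Bigr)^{1/2}.$$
Unbiased evaluations of $S$ give unbiased evaluations of $T$. Let $f$, $F$ and $\mu$ be as in Sect. 2.

**Theorem 5.2** *Under the assumptions on the noise in Sect. 3 and conditions (i)–(iii) of Theorem 3.2, the sequence (3.1) with $D=H$ converges in mean square to the solution $p$ of (1.3) over $\Omega$. If $s=0$ and $d(x,\Omega)\le K\Pi(x)^\nu$ on $B$ for some $K>0$ and $\nu\in(0,1]$, then the parameters of Theorem 3.4 give*
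$$\|x_n-p\|^2=O\bigl(n^{-\nu/(4-3\nu)}\bigr).$$

*Proof* The mapping $T$ is the average of $S$ and the nonexpansive operator $I-2\|G\|^{-2}G^*G$. Hence $\|Tx-z\|\le\|x-z\|$ for $z\in\Omega$. Since $\langle x-Sx,x-z\rangle\ge\frac12\|x-Sx\|^2$, we also have $\langle x-Tx,x-z\rangle\ge\Pi(x)^2$. Therefore
$$\|x-Tx\|\,d(x,\Omega)\ge\Pi(x)^2.$$
It follows that $\mathrm{Fix}(T)=\Omega$. If $u_k\rightharpoonup u$ and $u_k-Tu_k\to0$, then $u_k-Su_k\to0$ and $Gu_k\to0$, so $u\in\Omega$. Theorem 3.2 now gives the first assertion.

Under the error bound, $\|x-Tx\|\ge K^{-2/\nu}d(x,\Omega)^{(2-\nu)/\nu}$ on $B$. Thus a multiple of $t^{(2-\nu)/\nu}$ is a modulus on $B$, and its rate function is $O(n^{-\nu/(4-3\nu)})$. Apply Theorem 3.4. □
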